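# Normalised RKHS embeddings shrink the discount factor exponentially in the dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Grünewälder et al. (2012) run value iteration on a conditional mean embedding of the transition dynamics. To obtain a contraction they divide the embedding weights by their $\ell^1$ norm, and they prove that this is asymptotically harmless on finite state spaces. We ask which control problem the method solves on a continuous state space. For a stationary kernel on the $d$-dimensional torus with uniform sampling, it solves the right MDP with the wrong discount factor: $\gamma$ is replaced by $\gamma/\Lambda$, where $\Lambda$ depends only on the kernel and the regulariser. Our main theorem shows that no choice of universal stationary kernel avoids this. One can have $\Lambda\to1$ if and only if $d\le2$, and for $d\ge3$ the best achievable $\limsup\Lambda$ lies between $e^{cd}$ and $(C\log d)^d$. The lower bound needs no regularity of the spectrum and is proved by additive combinatorics. Without normalisation, value iteration is unstable for a generic continuous MDP once $\gamma>e^{-cd}$. For Matérn kernels we identify the limit of $\Lambda$ and show that its reciprocal is the exact stability threshold.

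## 1. Introduction

### 1.1. Preliminaries

The state space is $\mathcal X=\mathbb R^d/\mathbb Z^d$, the action set $\mathcal A$ is finite, the reward $r$ is continuous, and $\gamma\in(0,1)$. Write $P_af(x):=\mathbb E_{X\sim P(\cdot|x,a)}[f(X)]$. All MDPs are *Feller*, meaning that $P_af$ is continuous whenever $f$ is. We denote the optimal value and action-value functions at discount $\beta$ by $V^*_\beta$ and $Q^*_\beta$, and omit the subscript when $\beta=\gamma$. The greedy policy $\pi_Q$ of any $Q$ satisfies (Singh & Yee, 1994)
$$\|V^{\pi_Q}-V^*\|_\infty\le\tfrac{2}{1-\gamma}\|Q-Q^*\|_\infty.\tag{1}$$

Let $e_k(x):=e^{2\pi ik\cdot x}$. By a *kernel* we mean a continuous, universal, translation-invariant kernel on $\mathcal X$. These are exactly the functions
$$K_0(x-y)=\sum_{k\in\mathbb Z^d}\frac{e_k(x-y)}{\psi(k)},\qquad 0<\psi(k)=\psi(-k)<\infty,\quad\sum_k\frac1{\psi(k)}<\infty.$$
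On state-action pairs we use $K((x,a),(y,b)):=|\mathcal A|K_0(x-y)\mathbf 1\{a=b\}$.

The data are $m$ i.i.d. transitions $(z_i,x_i')$, with $z_i=(x_i,a_i)$ uniform and $x_i'\sim P(\cdot|z_i)$. With $\boldsymbol K$ the Gram matrix of the $z_i$, the embedding weights and their normalised versions are
$$\alpha(z):=(\boldsymbol K+\lambda m\boldsymbol I)^{-1}\big(K(z_j,z)\big)_{j\le m},\qquad\widehat\alpha_i(z):=\frac{\alpha_i(z)}{\sum_j|\alpha_j(z)|}.$$
*Normalised value iteration* iterates the $\gamma$-contraction
$$(\widehat BV)(x):=\max_a\Big\{r(x,a)+\gamma\sum_i\widehat\alpha_i(x,a)V(x_i')\Big\}.$$
Let $\widehat V$ be its fixed point, $\widehat Q$ the expression in braces at $V=\widehat V$, and $\widehat\pi$ the greedy policy. *Unnormalised value iteration* uses $\alpha$ in place of $\widehat\alpha$. It is fitted value iteration with kernel ridge regression.

### 1.2. Overview of the results

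Grünewälder et al. (2012) state their algorithms with $\alpha$ and their guarantees with $\widehat\alpha$. Their Lemma 2.2 reconciles the two on finite state spaces, and they leave continuous spaces to future work.

On $\mathcal X$ the sum of the weights tends to one, but their absolute sum approaches a number $\Lambda(\lambda)$ that may be much larger. Normalising therefore discards probability at every step, which amounts to extra discounting (Thm. 3.1). Not normalising allows errors to be amplified at every step (Thm. 3.3).

The substantial question is whether a well-chosen kernel keeps $\Lambda$ close to one. Thm. 2.2 answers this in every dimension. It also determines the logarithm of the best possible value up to a factor of order $\log\log d$.

### 1.3. Consequences and scope

The effect is large for standard kernels. With the Laplace kernel in dimension three, the limiting discount factor is $0.721\gamma$, so the effective horizon is under four steps for every $\gamma$. In dimension ten it is below $\gamma/19$. With the Gaussian kernel it is zero in every dimension. These limits do not depend on the bandwidth, and the failure occurs even when the next state is independent of the current state.

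We use the torus and uniform sampling so that boundary effects and poor exploration play no part. The kernel is held fixed as $m$ grows, as in the original consistency theorem.

### 1.4. Relation to existing work

Fitted value iteration is stable for sup-norm non-expansions (Gordon, 1995) and can diverge otherwise (Tsitsiklis & Van Roy, 1996). Local averaging with a shrinking bandwidth is both stable and consistent (Ormoneit & Sen, 2002). For embeddings, Yao et al. (2014), Lever et al. (2016) and Ávila Pires & Szepesvári (2016) impose a norm constraint on the model and bound the policy error by the model error. Those bounds do not say whether the error of a normalised model vanishes.

The equivalent kernel of ridge regression and its negative side lobes are classical (Silverman, 1984; Sollich & Williams, 2005), and $\Lambda$ is its Lebesgue constant. Hangelbroek et al. (2010) bound Lebesgue constants from above for interpolation with certain Sobolev kernels. Hou & Li (2026) construct particular stationary kernels with poor sup-norm bias. We know of no earlier lower bound that grows with $d$ and holds for every kernel.

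Lower bounds for $L^1$ norms of multidimensional exponential sums (Petridis, 2011; Hanson, 2020) assume that the frequency set is suitably $d$-dimensional. Here most of the spectrum may lie along a line, and overcoming this is the main difficulty. We borrow two ideas. The passage from a small $L^1$ norm to small doubling via additive energy is standard (Green & Sanders, 2008; Bloom & Green, 2026). The fact that small doubling in $\mathbb Z^d$ forces concentration modulo 2 is used by Green et al. (2023).

## 2. The total mass of the embedding weights

Define the equivalent kernel and the effective dimension by
$$w_\lambda(k):=\frac1{1+\lambda\psi(k)},\qquad\phi_\lambda:=\sum_kw_\lambda(k)e_k,\qquad N(\lambda):=\sum_kw_\lambda(k)\le\frac{K_0(0)}\lambda.$$
The function $\phi_\lambda$ is real, even and continuous. We measure its total mass and its mass on small sets:
$$\Lambda(\lambda):=\|\phi_\lambda\|_1,\qquad\Lambda_\delta(\lambda):=\sup_{|E|\le\delta}\int_E|\phi_\lambda|,$$
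$$\Lambda^*:=\limsup_{\lambda\to0}\Lambda(\lambda),\qquad\Lambda^\circ:=\inf_{\delta>0}\,\limsup_{\lambda\to0}\Lambda_\delta(\lambda)\ \le\ \Lambda^*.$$
For smooth $h$, dominated convergence of the Fourier series gives $\phi_\lambda*h\to h$ uniformly as $\lambda\to0$. Taking $h=1$, and then approximating continuous functions by smooth ones, we get
$$\liminf_{\lambda\to0}\Lambda(\lambda)\ge1,\qquad\|\phi_\lambda*h-h\|_\infty=o(\Lambda(\lambda))\ \text{ for continuous }h.\tag{2}$$

Throughout, $\lambda=\lambda_m$ is a deterministic sequence with
$$\lambda_m\to0,\qquad\lambda_{m+1}/\lambda_m\to1,\qquad N(\lambda_m)^2\log m/m\to0.$$
For every kernel this allows $\lambda_m=m^{-b}$ with any $0<b<1/2$. The following lemma is proved in Appendix A.

**Lemma 2.1.** *For measurable $f$ with $\|f\|_\infty\le1$, both*
$$\sup_{x,a}\Big|\sum_i\alpha_i(x,a)f(x_i')-(\phi_{\lambda_m}*P_af)(x)\Big|\quad\text{and}\quad\sup_z\Big|\sum_i|\alpha_i(z)|-\Lambda(\lambda_m)\Big|$$
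*tend to zero in probability, at a rate that does not depend on $f$ or $P$.*

Our main result concerns the size of $\Lambda$. The *upper density* of $S\subseteq[0,\infty)$ is $\limsup_{U\to\infty}|S\cap[0,U]|/U$.

**Theorem 2.2.** *There are absolute constants $c,C>0$ such that the following hold.*

*(a) If $d\le2$, some kernel has $\Lambda^*=1$.*

*(b) If $d\ge3$, every kernel has $\Lambda^*\ge\Lambda^\circ\ge e^{cd}$, and some kernel has $\Lambda^*\le(C\log d)^d$.*

*(c) For every kernel, every $\delta\in(0,1]$ and every $M\ge2$, the set $\{u\ge0:\Lambda_\delta(e^{-u})\le M\}$ has upper density at most $C(\log M)/d$.*

*Proof.* (Sketch. The lower bounds are proved in Appendix B, and the kernels are constructed in Sec. 4.) Since $N(\lambda)=O(1/\lambda)$, the set of frequencies with $w_\lambda\ge1/2$ grows slowly at most scales of $\lambda$. The same holds inside each coset of $2^j\mathbb Z^d$.

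If $\Lambda$ is subexponential in $d$, slow growth forces these frequencies to split unevenly among the $2^d$ subcosets. Along a random nested chain of cosets, the spectral mass then decays faster than the density of the cosets. This forces $\phi_\lambda$ to carry a fixed amount of mass in arbitrarily many disjoint ranges of height, which is impossible. A separate trigonometric argument handles small $d\ge3$. □

Part (c) shows that the lower bound does not come from a few badly chosen regularisers. For fixed $\epsilon>0$ and large $d$, we have $\Lambda(\lambda)>e^{\epsilon d/C}$ for all but a fraction $\epsilon$ of the values of $\log(1/\lambda)$.

## 3. Application to MDPs

**The normalised method:** We first identify the problem being solved.

**Theorem 3.1.** *Let $\gamma_m:=\gamma/\Lambda(\lambda_m)$. For every kernel and every MDP, $\|\widehat Q-Q^*_{\gamma_m}\|_\infty\to0$ in probability.*

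*Proof.* By (2), it suffices to treat subsequences along which $\gamma_m\to\beta\in[0,\gamma]$. Then $Q^*_{\gamma_m}\to Q^*_\beta$ uniformly. The function $V:=V^*_\beta$ is continuous, hence so is $P_aV$. Lemma 2.1 and (2) give, uniformly in $(x,a)$,
$$\gamma\sum_i\widehat\alpha_i(x,a)V(x_i')=\gamma\,\frac{P_aV(x)+o(\Lambda(\lambda_m))+o_P(1)}{\Lambda(\lambda_m)+o_P(1)}=\beta P_aV(x)+o_P(1).\tag{3}$$
Thus $\|\widehat BV-V\|_\infty\to0$ in probability. By contraction, $\|\widehat V-V\|_\infty\le\|\widehat BV-V\|_\infty/(1-\gamma)\to0$. Since $\sum_i|\widehat\alpha_i|=1$, equation (3) now gives $\widehat Q\to Q^*_\beta$. □

Call the method *consistent* on an MDP if $\|V^{\widehat\pi}-V^*\|_\infty\to0$ in probability.

**Corollary 3.2.** *Fix $\gamma\in(0,1)$. Normalised value iteration is consistent on every MDP if and only if $\Lambda^*=1$.*

*Proof.* If $\Lambda^*=1$, then $\gamma_m\to\gamma$ and (1) applies.

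Otherwise choose $p\in(\gamma/\Lambda^*,\gamma)$, and let $t$ denote the first coordinate of $x$. Take two actions and $r(x,a)=2\cos2\pi t-p\mathbf 1\{a=1\}$. Regardless of the current state, action 0 draws the next state uniformly, and action 1 draws it with density $1+\cos2\pi t$.

For every $\beta$, the function $V^*_\beta$ is $2\cos2\pi t$ plus a constant, so $Q^*_\beta(x,1)-Q^*_\beta(x,0)=\beta-p$. Hence action 1 is optimal at discount $\gamma$. By Lemma A.1 there is a subsequence with $\gamma_m\to\gamma/\Lambda^*$. Along it, $\widehat\pi\equiv0$ with probability tending to one, and this policy loses $(\gamma-p)/(1-\gamma)$ at every state. □

In this example $P_af$ is constant in $x$, so smoothness assumptions on the dynamics cannot restore consistency.

**The unnormalised method:** With one action, the values at the points $x_i'$ are updated by $V\leftarrow r+\gamma\boldsymbol AV$, where $\boldsymbol A_{ij}:=\alpha_j(x_i')$. Call the sample *unstable* if $\gamma\boldsymbol A$ has spectral radius greater than one. The iteration then diverges from almost every initial vector, whatever the reward.

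Let $\mathcal P$ be the space of one-action Feller transition laws. It is complete under the metric $\sup_xW_1(P(\cdot|x),P'(\cdot|x))$, where $W_1$ is the Wasserstein distance. The following is proved in Appendix C.

**Theorem 3.3.** *(a) Suppose $\gamma\Lambda^*<1$. On every MDP, unnormalised value iteration is a contraction with probability tending to one, and its action-value function converges uniformly to $Q^*$ in probability.*

*(b) Suppose $\gamma\Lambda^\circ>1$ or $\Lambda^*=\infty$. For every $P$ in a dense $G_\delta$ subset of $\mathcal P$,*
$$\limsup_{m\to\infty}\mathbb P(\text{the sample is unstable})=1.$$

Combining these results with Thm. 2.2 gives a dichotomy.

**Corollary 3.4.** *If $d\le2$, there is a kernel for which both methods are consistent on every MDP and for every $\gamma$. If $d\ge3$, then for every kernel the normalised method is inconsistent on some MDP for every $\gamma$, and the unnormalised method is generically unstable for every $\gamma>e^{-cd}$.*

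## 4. Examples

For $F$ on $\mathbb R^d$, let $\|F\|_A$ be the $L^1$ norm of its inverse Fourier transform $\check F$. This norm is invariant under dilation. For $F$ supported in a fixed ball, it is at most a constant times $\|F\|_{C^{d+1}}$. By Poisson summation, $\sum_kF(k)e_k$ is the periodisation of $\check F$, so its $L^1$ norm is at most $\|F\|_A$.

### 4.1. Matérn kernels

**Proposition 4.1.** *Let $\psi(\xi)=(1+\ell^2|\xi|^2)^s\log^b(e+|\xi|^2)$, with $\ell,s>0$, $b\ge0$ and $\sum_k1/\psi(k)<\infty$. Then*
$$\lim_{\lambda\to0}\Lambda(\lambda)=\Lambda^\circ=\Lambda_{s,d}:=\big\|(1+|\xi|^{2s})^{-1}\big\|_A<\infty.$$

*Proof.* Let $R$ be the radius at which $\lambda\psi=1$. Then $F_R(\xi):=(1+\lambda\psi(R\xi))^{-1}$ tends pointwise to $F(\xi):=(1+|\xi|^{2s})^{-1}$ as $\lambda\to0$.

Fix a smooth bump $\chi$ equal to one near the origin. Use a smooth dyadic partition of unity to split $F_R-\chi$ into one piece on $|\xi|\lesssim1/R$ and pieces on the annuli $|\xi|\asymp2^j\gtrsim1/R$. The first piece has norm $O(\lambda)$.

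On the $j$th annulus, $\lambda\psi(R\xi)\lesssim2^{2sj}$ for $j\le0$, and $\lambda\psi(R\xi)\gtrsim2^{2sj}$ for $j\ge0$. Also $|\partial^\nu\psi(\xi)|\le C_\nu|\xi|^{-|\nu|}\psi(\xi)$. After dilation to the unit annulus, each derivative of the $j$th piece is therefore $O(2^{-2s|j|})$, uniformly in $R$. Each piece converges in $C^{d+1}$ by Arzelà–Ascoli, and summing over $j$ gives $\|F_R-F\|_A\to0$.

So, up to $o(1)$ in $L^1$, the function $\phi_\lambda$ is the periodisation of $R^d\check F(R\,\cdot)$. This has mass tending to $\|F\|_A$ and concentrates at the origin. □

For $s=1$, the function $F$ is a mixture of Gaussians, so $\check F\ge0$ and $\Lambda_{1,d}=1$. Taking $b=0$ for $d=1$ and $b=2$ for $d=2$ proves Thm. 2.2(a).

The periodised Matérn kernels have $b=0$ and $s>d/2$. For them the normalised method converges to $Q^*_{\gamma/\Lambda_{s,d}}$, and Thm. 3.3 places the stability threshold exactly at $\gamma=1/\Lambda_{s,d}$.

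The Laplace kernel has $s=(d+1)/2$. For $d=3$, a dilate of $\check F$ is $e^{-|x|}\sin|x|/(2\pi|x|)$, whence
$$\Lambda_{2,3}=2\int_0^\infty te^{-t}|\sin t|\,dt=\coth\frac\pi2+\frac{\pi}{2\sinh^2(\pi/2)}\approx1.387.$$
For general $s>d/2$ and $0<\operatorname{Re}\zeta<d/2$, the formula for the Fourier transform of a power of $|x|$ gives
$$\int\check F(x)|\pi x|^{-2\zeta}dx=\frac{\Gamma(d/2-\zeta)}{\Gamma(d/2)\Gamma(1+\zeta)}\cdot\frac{\pi\zeta/s}{\sin(\pi\zeta/s)}.$$
Letting $\zeta\to i\tau$ with $\tau>0$, we obtain
$$\Lambda_{s,d}\ge\frac{|\Gamma(d/2+i\tau)|}{\Gamma(d/2)\,|\Gamma(1+i\tau)|}\cdot\frac{\pi\tau/s}{\sinh(\pi\tau/s)}.$$
The choice $\tau=sd/(2\pi)$ gives $\Lambda_{11/2,10}>19$. For even $d\ge4$, Stirling's bound then gives $\Lambda_{s,d}\ge(s/\pi)^{d/2-1}$, which is superexponential in $d$.

### 4.2. The Gaussian kernel

Let $\psi(\xi)=e^{\ell^2|\xi|^2}$, with $R$ as above. Now $F_R$ tends almost everywhere to the indicator of the unit ball, uniformly away from the unit sphere.

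Suppose $\Lambda(\lambda)\le M$ along a sequence $\lambda\to0$. For $G\in C_c^\infty$, integrate $\phi_\lambda$ against $R^{-d}\sum_kG(k/R)e_k$, whose sup-norm tends to $\|\check G\|_\infty$. This gives $|\int_{|\xi|<1}G|\le M\|\check G\|_\infty$. The indicator would then agree almost everywhere with the Fourier transform of a finite measure, which is continuous.

Hence $\Lambda(\lambda)\to\infty$. The normalised method has $\widehat Q\to r$, and the unnormalised method is generically unstable for every $\gamma>0$.

### 4.3. A nearly optimal kernel

Let $\psi(k)=1+\sum_jk_j^{2d}$ and $h(\xi)=e^{-\xi^{2d}}$, with $d\ge3$. Then
$$w_\lambda(k)=\int_0^\infty e^{-t(1+\lambda)}\prod_{j=1}^dh\big((t\lambda)^{1/(2d)}k_j\big)\,dt,$$
so $\Lambda(\lambda)\le\|h\|_A^d$. We have $\|h\|_1\le2$, $\|h'\|_1=2$ and $\|h''\|_1\le8d$. Therefore $|\check h(x)|\lesssim\min(1,|x|^{-1},d\,x^{-2})$ and $\|h\|_A\le C\log d$. This proves the upper bound in Thm. 2.2(b).

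## 5. Conclusions and Outlook

On a continuous state space, normalising the embedding weights changes the discount factor. From dimension three onwards, no fixed stationary kernel prevents this, and dropping the normalisation gives up stability.

Several questions remain. We have not closed the gap between $e^{cd}$ and $(C\log d)^d$, and we have not optimised $c$. The unstable MDPs of Thm. 3.3 are only known to be Feller, so smoother dynamics may have a higher stability threshold. Our results do not cover shrinking bandwidths, non-stationary kernels, or other ways of constraining the weights.

## Appendix A. From the sample to the equivalent kernel

*Proof of Lemma 2.1.* Equip the RKHS of $K$ with the inner product $\langle f,h\rangle_\lambda:=\mathbb E[f(Z)h(Z)]+\lambda\langle f,h\rangle_K$, where $Z$ is uniform. Evaluation at $z=(x,a)$ is represented by
$$g_z(y,b)=|\mathcal A|\phi_\lambda(x-y)\mathbf 1\{a=b\},\qquad\|g_z\|_\lambda^2=\nu:=|\mathcal A|N(\lambda).$$
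Put $D:=\frac1m\sum_ig_{z_i}\otimes g_{z_i}-\mathbb E[g_Z\otimes g_Z]$. Note that $\|\mathbb E[g_Z\otimes g_Z]\|\le1$ and
$$\langle h,(I+D)h\rangle_\lambda=\frac1m\sum_ih(z_i)^2+\lambda\|h\|_K^2.$$
For i.i.d. vectors of squared norm at most $\nu$ whose second-moment operator has norm at most one, Rudelson & Vershynin (2007, Thm. 3.1) give $\mathbb E\|D\|\le C\sqrt{\nu\log m/m}$, provided the right side is below one. The bound is dimension-free, so it extends to our space by finite-rank projection.

The ridge fit $h=\sum_i\alpha_i(\cdot)y_i$ to arbitrary responses $y_i$ solves $(I+D)h=\frac1m\sum_iy_ig_{z_i}$. Hence $\alpha_i(z)=\frac1m((I+D)^{-1}g_z)(z_i)$. By Cauchy–Schwarz,
$$\sup_z\sum_i\Big|\alpha_i(z)-\frac{g_z(z_i)}m\Big|\le\sqrt{1+\|D\|}\;\|(I+D)^{-1}-I\|\sqrt\nu=O_P\Big(\nu\sqrt{\tfrac{\log m}m}\Big).$$
This tends to zero, so we may replace $\alpha_i(z)$ by $g_z(z_i)/m$.

The first quantity in the lemma is then at most $\sqrt\nu$ times the norm of the centred average of the vectors $f(x_i')g_{z_i}$. Its expectation is at most $\nu/\sqrt m$. For the second, $\mathbb E|g_z(Z)|=\Lambda(\lambda)$, and symmetrisation and the contraction inequality give
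$$\mathbb E\sup_{\|h\|_\lambda\le\sqrt\nu}\Big|\frac1m\sum_i|h(z_i)|-\mathbb E|h(Z)|\Big|\le\frac{4\nu}{\sqrt m}.\qquad\square$$

**Lemma A.1.** *We have $\limsup_m\Lambda(\lambda_m)=\Lambda^*$. If this is finite, then also $\limsup_m\Lambda_\delta(\lambda_m)=\limsup_{\lambda\to0}\Lambda_\delta(\lambda)$ for every $\delta$.*

*Proof.* If $\Lambda(\lambda_m)$ is unbounded, there is nothing to prove. Suppose it is bounded. For $|t|<1$ we have $w_{(1+t)\lambda}=w_\lambda\sum_{j\ge0}(-t)^j(1-w_\lambda)^j$, so
$$\|\phi_{(1+t)\lambda}-\phi_\lambda\|_1\le\Lambda(\lambda)\sum_{j\ge1}|t|^j(1+\Lambda(\lambda))^j.$$
Every small $\lambda$ equals $(1+o(1))\lambda_m$ for some large $m$, and then $\|\phi_\lambda-\phi_{\lambda_m}\|_1=o(1)$. □

## Appendix B. The lower bounds in Theorem 2.2

We drop the subscript $\lambda$. If $\Lambda_\delta(\lambda)\le M$, then the set $\{|\phi|>2M/\delta\}$ has measure less than $\delta$. Let $\phi^\sharp$ equal $\phi$ on this set and zero elsewhere, and let $w^\sharp$ be its (real) Fourier coefficients. Then
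$$\|\phi^\sharp\|_1\le M,\qquad\|\phi-\phi^\sharp\|_\infty\le2M/\delta,\qquad\|w-w^\sharp\|_{\ell^2}\le2M/\delta.\tag{4}$$

### B.1. A single coset

A coset of $2^j\mathbb Z^d$ has *level* $j$. Its *children* are the $2^d$ cosets of level $j+1$ inside it.

We use the Balog–Szemerédi–Gowers theorem (Tao & Vu, 2006, Thm. 2.31) followed by Plünnecke's inequality, in the following form. Suppose $T\ge2$ and a finite set $A\subset\mathbb Z^d$ has at least $|A|^3/T$ solutions of $a_1+a_2=a_3+a_4$. Then some $A'\subseteq A$ satisfies $|A'|\ge T^{-c_1}|A|$ and $|A'+A'+A'|\le T^{c_1}|A'|$, where $c_1$ is absolute.

**Lemma B.1.** *Let $H$ be a coset of level $j$, let $A\subset H$ be finite and nonempty, and let $B\ge2$. Suppose $\Phi\in L^2(\mathcal X)$ and its Fourier coefficients satisfy*
$$\|\Phi\|_1\le B,\qquad\sum_{k\in H}|\widehat\Phi(k)|^2\le B^2|A|,\qquad\Big|\sum_{k\in A}\widehat\Phi(k)\Big|\ge|A|.$$
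*Then, with $c_0:=8c_1$:*

*(i) some child of $H$ contains at least $B^{-c_0}|A|$ points of $A$;*

*(ii) the integral of $|\Phi|$ over the set $\{|A|/(8B)\le|\Phi|\le16B^32^{jd}|A|\}$ is at least $1/8$.*

*Proof.* Put $f:=\sum_{k\in H}\widehat\Phi(k)e_k$, $g:=\sum_{k\in A}e_k$ and $G:=2^{-j}\mathbb Z^d/\mathbb Z^d$. For any $k_0\in H$,
$$f(x)=\frac1{|G|}\sum_{\tau\in G}\Phi(x+\tau)\overline{e_{k_0}(\tau)}.\tag{5}$$
Thus $\|f\|_1\le B$. By Parseval, $\|f\|_2\le B|A|^{1/2}$ and $\int|f||g|\ge|A|$.

(i) Hölder's inequality gives
$$|A|\le\|f\|_1^{1/2}\|f\|_2^{1/2}\|g\|_4\le B|A|^{1/4}\|g\|_4.$$
Since $\|g\|_4^4$ counts the solutions of $a_1+a_2=a_3+a_4$, we obtain $A'$ as above with $T=B^4$.

The set $\{2a':a'\in A'\}$ lies in a single coset of level $j+1$. Its translates by points of $A'$ from different children are therefore disjoint subsets of $A'+A'+A'$. So $A'$ meets at most $B^{4c_1}$ children, and one of them contains at least $B^{-8c_1}|A|$ points.

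(ii) Let $E:=\{|f|>|A|/(4B)\}$. Then $\int_{E^c}|f|^2\le|A|/4$, so $\int_{E^c}|f||g|\le|A|/2$. As $|g|\le|A|$, it follows that $\int_E|f|\ge1/2$.

Let $E':=G+\{|\Phi|>16B^32^{jd}|A|\}$. By Markov's inequality $|E'|\le1/(16B^2|A|)$, so Cauchy–Schwarz gives $\int_{E'}|f|\le1/4$.

Let $\Phi_0$ equal $\Phi$ on the set in (ii) and zero elsewhere. For $x\in E\setminus E'$, equation (5) gives
$$\frac1{|G|}\sum_{\tau\in G}|\Phi_0(x+\tau)|\ge|f(x)|-\frac{|A|}{8B}\ge\frac{|f(x)|}2.$$
Integrating over $E\setminus E'$ yields $\|\Phi_0\|_1\ge1/8$. □

### B.2. Proof of part (c)

Let $n\ge1$ be an integer, put $B:=(2M)^{n+1}$, and assume
$$2^d\ge4^{n+1}B^{c_0}.\tag{6}$$
We show that the set in (c) has upper density at most $8/n$. This suffices. Since $M\ge2$, condition (6) holds whenever $n\le d/(c_2\log M)$, for an absolute $c_2$. If this ratio is at least one, its integer part gives (c) with $C=16c_2$. Otherwise (c) is trivial.

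**Step 1: most cosets grow slowly.** Write $\lambda=e^{-u}$. For a coset $H$ define
$$W(H):=\sum_{k\in H}w(k)^{2n},\qquad A_H:=\{k\in H:w(k)\ge1/2\}.$$
Call $H$ *slow at $u$* if $A_H$ contributes at least half of $W(H)$. In that case
$$W(H)/2\le|A_H|\le4^nW(H)\le BW(H).\tag{7}$$
Since $\partial_uw=w(1-w)$, the function $\log W(H)$ is increasing in $u$. Its derivative is at least $n/2$ whenever $H$ is not slow. Also $W(H)\le K_0(0)e^u$. Hence, for each fixed $H$,
$$\big|\{u\in[0,U]:H\text{ is not slow at }u\}\big|\le2U/n+O(1).\tag{8}$$

Define $\eta>0$ by $e^{-\eta}=1-2^{-d-1}(\sqrt2-1)^2$, and fix an integer $q>32B$. Choose integers $0=J_0<J_1<\dots<J_q$ so that the blocks of levels $I_i:=\{J_{i-1},\dots,J_i-1\}$ satisfy
$$16^3B^5\,2^{dJ_{i-1}}e^{-\eta(|I_i|-2)}<1.\tag{9}$$
These choices do not depend on $u$.

Let $\mathbb Z^d=H_0\supset H_1\supset\cdots$ be a random chain, each term being a uniformly chosen child of the previous one. Put
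$$b(u):=\frac1q\sum_{i=1}^q\frac1{|I_i|}\sum_{j\in I_i}\mathbb P(H_j\text{ is not slow at }u).$$
Only finitely many cosets are involved. By (8) and Markov's inequality, $\{u:b(u)>1/4\}$ has upper density at most $8/n$.

It remains to show that no sufficiently large $u$ has both $b(u)\le1/4$ and $\Lambda_\delta(e^{-u})\le M$. Suppose that $u$ has both properties.

**Step 2: slow cosets split unevenly.** Let $\Phi$ be $2^{n+1}$ times the $n$-fold convolution of $\phi^\sharp$. By (4),
$$\|\Phi\|_1\le B,\qquad\|(w^\sharp)^n-w^n\|_{\ell^2}\le\Delta:=2nM^n/\delta.$$
For each of our finitely many cosets, $W(H)\to\infty$ as $u\to\infty$. So, if $u$ is large enough, every slow $H$ of level below $J_q$ satisfies
$$\sum_{A_H}(w^\sharp)^n\ge2^{-n}|A_H|-\Delta|A_H|^{1/2}\ge2^{-n-1}|A_H|,\qquad\sum_H(w^\sharp)^{2n}\le2W(H)\le4|A_H|.$$
Since $2^{n+2}\le B$, Lemma B.1 applies to $\Phi$, $H$ and $A_H$. By its part (i), (7) and (6), some child $H'$ has
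$$W(H')\ge4^{-n}B^{-c_0}W(H)/2\ge2\cdot2^{-d}W(H).$$

The ratio $\rho:=2^dW(H_{j+1})/W(H_j)$ has conditional mean one given $H_j$. We have just shown that, when $H_j$ is slow, $\rho\ge2$ with conditional probability at least $2^{-d}$. Now
$$\sqrt\rho=\tfrac12(1+\rho)-\tfrac12(\sqrt\rho-1)^2.$$
So the conditional mean of $\sqrt\rho$ is always at most one, and it is at most $e^{-\eta}$ when $H_j$ is slow. If $S_j$ counts the slow cosets among $H_0,\dots,H_{j-1}$, it follows that
$$Y_j:=\big(2^{jd}W(H_j)\big)^{1/2}e^{\eta S_j},\qquad j\le J_q,$$
is a positive supermartingale.

**Step 3: mass at many heights.** Call block $i$ *good* if at least half of its cosets $H_j$ are slow and $Y_j\le4Y_{J_{i-1}}$ for all $j\in I_i$. Averaged over $i$, the first condition fails with probability at most $2b(u)\le1/2$. The second fails with probability at most $1/4$, by the maximal inequality. Hence some chain has at least $q/4$ good blocks. Fix such a chain.

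Let $j$ be the last slow level in a good block $i$. Then $S_j-S_{J_{i-1}}\ge|I_i|/2-1$, so
$$2^{jd}W(H_j)\le16\,e^{-\eta(|I_i|-2)}\,2^{dJ_{i-1}}W(H_{J_{i-1}}).$$
By this bound, (7), (9) and $W(H_j)\ge W(H_{J_i})$, the range of heights in Lemma B.1(ii) for $H_j$ lies inside
$$\Big[\frac{W(H_{J_i})}{16B},\ \frac{W(H_{J_{i-1}})}{16B}\Big).$$
These intervals are disjoint for different $i$. Each good block therefore contributes a separate $1/8$ to $\|\Phi\|_1$. This gives $B\ge\|\Phi\|_1\ge q/32>B$, a contradiction. □

### B.3. Proof of the lower bound in part (b)

Part (c) gives $\Lambda^\circ\ge e^{d/C}$ as soon as $e^{d/C}>2$. The next lemma covers the finitely many remaining dimensions.

**Lemma B.2.** *If $d\ge3$, every kernel has $\Lambda^\circ\ge52/51$.*

*Proof.* Otherwise there are $M<52/51$ and $\delta>0$ such that (4) holds for all small $\lambda$. Fix $\epsilon>0$ with $5M+7\epsilon<260/51$. Call $k$ *exceptional at $\lambda$* if $|w^\sharp(k)-w(k)|>\epsilon$. By (4), there are at most $n_0$ such $k$, for an integer $n_0$ independent of $\lambda$.

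Take a smooth $\chi:\mathcal X\to[0,1]$ with $\chi(0)=1$ and $\int\chi<\epsilon\delta/(4M)$. Since $\int\chi\phi\to1$, the positive part of $\phi^\sharp$ has mass at least $1-\epsilon$ for small $\lambda$. Thus $w^\sharp(0)\ge2-2\epsilon-M$.

For real $s,t$,
$$1+2\cos s+2\cos t-\cos(s+t)=4-\tfrac12|e^{is}+e^{-it}-2|^2\in[-4,4].$$
Put $s=2\pi k\cdot x$ and $t=2\pi l\cdot x$, and integrate against $\phi^\sharp$. This gives
$$w^\sharp(0)+2w^\sharp(k)+2w^\sharp(l)-w^\sharp(k+l)\le4M.$$
Let $T$ be large, and suppose that none of $k,l,k+l$ is exceptional at $\lambda=1/(16T)$. We claim that
$$\psi(k),\psi(l)\le T\quad\Longrightarrow\quad\psi(k+l)\le8T.\tag{10}$$
If not, then $w(k),w(l)\ge16/17$ and $w(k+l)<2/3$. It follows that $5M+7\epsilon\ge2+64/17-2/3=260/51$, contrary to the choice of $\epsilon$.

Suppose $\psi\le T$ at all but $n_0$ lattice points of $[-R,R]^d$, where $R>4n_0$ is an integer. Each lattice point of the cube of radius $2R-4n_0$ has more than $4n_0$ representations $k+l$ with $k,l\in[-R,R]^d$. At most $4n_0$ of them use a summand that is exceptional or has $\psi>T$. By (10), $\psi\le8T$ at all but $n_0$ lattice points of the larger cube.

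Start from $R=4n_0+1$ and a large $T_0$. After $j$ steps the radius is $4n_0+2^j$, so
$$|\{k:\psi(k)\le8^jT_0\}|\ge2^{jd}-n_0\ge8^j-n_0.$$
However, $|\{\psi\le T\}|/T\le\sum_k\min(1/\psi(k),1/T)\to0$ as $T\to\infty$. This is a contradiction. □

## Appendix C. Proof of Theorem 3.3

(a) By Lemma 2.1, the unnormalised Bellman operator has Lipschitz constant at most $\gamma\Lambda^*+o_P(1)$. By Lemma 2.1 and (2), $\sum_i\alpha_i(x,a)V^*(x_i')\to P_aV^*(x)$ uniformly in probability. The proof concludes as for Thm. 3.1.

(b) Let $\mathcal U_q$ be the set of $P\in\mathcal P$ such that, for some $m\ge q$, the sample is unstable with probability greater than $1-1/q$. Unstable samples form an open set, and the law of the sample is weakly continuous in $P$. So $\mathcal U_q$ is open by the portmanteau theorem. By Baire's theorem, it suffices to show that each $\mathcal U_q$ is dense.

Consider transition laws $P_0(\cdot|x)=\sum_{l=1}^n\theta_l(x)\delta_{c_l}$, with smooth $\theta_l\ge0$ summing to one. These are dense: given $P$, take a fine continuous partition of unity $(\chi_l)$, choose $c_l$ in the support of $\chi_l$, and mollify $P\chi_l$. Fix such a $P_0$ and a small $\epsilon>0$. We find a member of $\mathcal U_q$ within $\epsilon$ of $P_0$.

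**A test function.** Choose a finite $L>1/\gamma$, with $L<\Lambda^\circ$ if $\Lambda^*<\infty$. Write $\phi=\phi_{\lambda_m}$. By Lemma A.1, along a subsequence of $m$ there are continuous functions $h_0$ with
$$|h_0|\le1,\qquad h_0\phi\ge0,\qquad\int h_0\phi=L,$$
such that one of the following holds:

- $\Lambda^*=\infty$ and $\|h_0\|_\infty\to0$;
- $\Lambda^*<\infty$ and $|\{h_0\ne0\}|\to0$.

To obtain them, rescale a continuous approximation of $\operatorname{sign}\phi$. In the second case, first cut it off to a small open set on which $|\phi|$ has mass greater than $L$. In both cases $\|h_0\|_2\to0$.

**Splitting the atoms.** Draw $c_l^+,c_l^-$ independently and uniformly from the $\epsilon$-ball about $c_l$, and let $v$ be the volume of that ball. Put
$$\tilde h:=\sum_l\big(h_0(\cdot-c_l^+)-h_0(\cdot-c_l^-)\big),$$
and let $h$ be $\tilde h$ clipped to $[-1,1]$. The transition law
$$P_m(\cdot|x):=\sum_l\theta_l(x)\Big(\frac{1+h(x)}2\delta_{c_l^+}+\frac{1-h(x)}2\delta_{c_l^-}\Big)$$
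is Feller and lies within $\epsilon$ of $P_0$. We claim that, in probability over the $2n$ points,
$$(\phi*(\theta_lh))(c_i^\pm)=\pm b_{il}^\pm+o(1),\qquad b_{il}^\pm:=\int\phi(y)h_0(y)\theta_l(c_i^\pm+y)\,dy.\tag{11}$$

Write $c'=c_i^\pm$. The term of $\tilde h$ centred at $c'$ contributes exactly $\pm b^\pm_{il}$. Convolution with $\phi$ is an $L^2$ contraction, so a term centred at another point contributes a quantity with second moment at most $\|h_0\|_2^2/v\to0$.

It remains to account for clipping. In the first case it is eventually inactive. In the second, $|h-\tilde h|\le2n$, and $h\ne\tilde h$ only where two translates of $\{h_0\ne0\}$ overlap. This region lies in $\bigcup_{c\ne c'}(c+\{h_0\ne0\})$, where $c$ runs over the other points. Its expected $|\phi(c'-\cdot)|$-mass is at most $2n\|\phi\|_1|\{h_0\ne0\}|/v\to0$.

This proves (11). For each $m$ in the subsequence, fix $2n$ distinct points so that the errors in (11) tend to zero.

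**The spectrum.** Let $\boldsymbol T$ be the matrix of the map $V\mapsto\phi*P_mV$ on functions on these $2n$ points. Write $V(c_l^\pm)=s_l\pm t_l$, so that $P_mV=\sum_l\theta_l(s_l+ht_l)$.

We have $\phi*\theta_l\to\theta_l$ uniformly. Since the $\theta_l$ are Lipschitz, $\theta_l(c_i^+)-\theta_l(c_i^-)$ and $b_{il}^+-b_{il}^-$ are $O(\epsilon)$, uniformly in $m$. So, in the coordinates $(s,t)$, equation (11) shows that $\boldsymbol T$ is within $O(\epsilon)+o(1)$ of a block-diagonal matrix. Its first block is stochastic. Its second block has nonnegative entries $(b_{il}^++b_{il}^-)/2$ and row sums $L$, and so has eigenvalue $L$.

The spectral radius is uniformly continuous on bounded sets of $2n\times2n$ matrices. For $\epsilon$ small and $m$ large, $\boldsymbol T$ therefore has spectral radius at least $(L+1/\gamma)/2$.

Finally, draw the sample from $P_m$ and put $\widehat{\boldsymbol T}_{cc'}:=\sum_j\alpha_j(c)\mathbf 1\{x_j'=c'\}$. Because Lemma 2.1 is uniform in $P$ and $f$, we have $\widehat{\boldsymbol T}-\boldsymbol T\to0$ in probability. The matrices $\widehat{\boldsymbol T}$ and $\boldsymbol A$ are the products of $(\alpha_j(c))_{c,j}$ and $(\mathbf 1\{x_j'=c\})_{j,c}$ in the two orders, so they have the same nonzero eigenvalues. The sample is thus unstable with probability tending to one, and $P_m\in\mathcal U_q$ for large $m$ in the subsequence. □
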